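# The Polynomial Price of Position-Dependent Preconditioning in Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive samplers such as preconditioned SGLD rest on one premise: if a diagonal rescaling, chosen afresh at each point, equalizes the curvature of the target, then sampling should be about as easy as for a well-conditioned target. For strongly log-concave targets this holds for the continuous-time diffusion. We prove that it fails for every algorithm that queries the log-density locally. For each fixed $\kappa>1$, there is a family of smooth, strongly log-concave densities on $\mathbb R^d$, with global condition number $O(d\log d)$ and Hessian everywhere within a factor $\kappa$ of a diagonal matrix, that takes $\Omega(\sqrt{d/\log d})$ queries to sample to total variation $0.4$. The bound holds from a warm start, and even if each query returns all derivatives. When the rescaling does not depend on position, $\tilde O(d^{1/5})$ queries are known to suffice.

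We also give a sampler for such targets that learns the local scales, needs no correction term, and assumes no bound on how fast the scales vary. Suppose the coordinates form $b$ known layers, and no coordinate's scale depends on the other coordinates in its layer. From a warm start the sampler uses $\tilde O(\kappa^6\sqrt{bd})$ exact value and gradient queries, with polylogarithmic dependence on the global condition number and the accuracy. The case $b=d$ imposes no layer structure. The two bounds do not match.

## Introduction

The curvature of a posterior distribution can differ greatly between parameters, and it can change quickly from one point to the next. Li, Chen, Carlson and Carin (2016) addressed both problems with preconditioned stochastic gradient Langevin dynamics (pSGLD), which rescales each coordinate by a running average of its squared gradients. Their error bound has the same form as the bound for plain SGLD, with an unspecified constant. It therefore leaves open the question behind the method: how much can a sampler gain by adapting to local geometry?

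We study this question in a setting very favorable to the method. The target is strongly log-concave and its derivatives are exact. At every point, some diagonal rescaling reduces the condition number of the Hessian to $\kappa$. The ideally preconditioned diffusion then has relaxation time at most $\kappa$, whatever the dimension. If one rescaling works at all points, algorithms come close to this. For fixed $\kappa$, one Hessian evaluation and $\tilde O(d^{1/5})$ first-order queries suffice (Chen, Chewi, Lu and Zhang 2026). For $\kappa\le\sqrt2$, a known mode and constant accuracy, $d^{o(1)}$ queries suffice (OpenAI 2026).

Our main result, Theorem 1, shows that these rates are impossible once the rescaling depends on position. For every fixed $\kappa>1$, however close to $1$, any sampler needs $\Omega(\sqrt{d/\log d})$ local queries in the worst case. This remains true when it is handed the ideal preconditioner and the exact correction term at every point it visits. No better curvature estimate, integrator or Metropolis filter removes the cost.

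Our second result, Theorem 3, shows that local adaptation does remove the polynomial dependence on the global condition number. From a warm start and with exact first-order queries, it gives $\tilde O(\kappa^6 d)$ queries in general. It gives $\tilde O(\kappa^6\sqrt d)$ when the scales depend on each other only across a bounded number of known layers.

## Related Work

Position-dependent preconditioners for sampling were developed by Girolami and Calderhead (2011) and by Patterson and Teh (2013). Rensmeyer and Niggemann (2024) showed that the treatment of the correction term in pSGLD leaves a bias even at vanishing step size. Chewi et al. (2020) derived dimension-free rates for Newton and mirror Langevin diffusions from the Brascamp–Lieb inequality. Guarantees for their discretizations assume a known, self-concordant mirror map (Ahn and Chewi 2021; Chen, Chewi, Rakhlin and Zhang 2026). Guarantees for *learned* preconditioners concern a constant matrix (Hird, Maire and Negrea 2026; Hofgard and Lindsey 2026).

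The closest lower bound is that of Chewi et al. (2023), who showed that first-order samplers need about the square root of the condition number in high dimension. Their hard targets are Gaussian, so a single Hessian query identifies them. For targets with a constant global condition number, OpenAI (2026) rules out any polynomial lower bound; see also Zhou and Suzuki (2026). We know of no earlier polynomial lower bound for log-concave targets that are well conditioned at each point after diagonal rescaling. Our oracle model is the local oracle of Nemirovski and Yudin (1983).

Our sampler uses several known ideas. Adapting to noisy views of the state is the "crumb" construction of Neal (2003). Resampling the state given such views is the proximal sampler (Lee, Shen and Tian 2021), and our rejection step follows Fan, Yuan and Chen (2023). Lemma 6 uses Hörmander's $L^2$ method, in the manner of Barthe and Cordero-Erausquin (2013). For a constant rescaling, Ascolani, Lavenant and Zanella (2024) proved a stronger entropy version of that lemma. What is new in Theorem 3 is the refinement rule and its analysis for unknown scales that may vary arbitrarily fast.

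## Preliminaries

The target is $\pi\propto e^{-f}$ on $\mathbb R^d$, and $H=\nabla^2f$. Given a preconditioner $G(\theta)$, pSGLD is modeled on the diffusion
$$
d\theta=\big[-G\nabla f+\Gamma\big]\,dt+\sqrt{2G}\,dB,\qquad \Gamma_i=\sum_j\partial_jG_{ij}.\tag{1}
$$

**Assumption 1.** The coordinates are partitioned into layers $S_1,\dots,S_b$, and:

1. $f\in C^2$ and $\tfrac12I\preceq H(\theta)\preceq RI$ for all $\theta$.
2. There is a continuous diagonal matrix $D(\theta)$ with $D(\theta)\preceq H(\theta)\preceq\kappa D(\theta)$ for all $\theta$.
3. If $i\ne j$ lie in the same layer, then the entry $D_i(\theta)$ does not depend on $\theta_j$.

The algorithm knows $\kappa$, $R$ and the layers, but not $D$. With singleton layers, item 3 is vacuous. With one layer, the class includes every $f=f_0+\sum_i\varphi_i(\theta_i)$ in which $f_0$ is well conditioned and the $\varphi_i$ are convex with bounded, continuous second derivatives.

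Take $G=\operatorname{diag}(H)^{-1}$. Then $H^{-1}\preceq\kappa G$, so the inequality of Brascamp and Lieb (1976) gives
$$
\operatorname{Var}_\pi(g)\le \mathbb E_\pi[\nabla g^\top H^{-1}\nabla g]\le\kappa\,\mathbb E_\pi[\nabla g^\top G\nabla g].
$$
Thus (1) has spectral gap at least $1/\kappa$.

A *local query* at $\theta$ may return any information that is the same for two functions agreeing on a neighborhood of $\theta$. This includes all derivatives of $f$, and hence the above $G(\theta)$ and $\Gamma(\theta)$. A distribution $\mu$ is *$M$-warm* if $\mu\le M\pi$. The letters $c,C$ denote positive universal constants.

## The Cost of Local Preconditioning

**Theorem 1.** *Let $d,R\ge2$, let $\kappa=1+\varepsilon$ with $0<\varepsilon\le1$, and fix layers of size at most $n$. Consider a randomized algorithm that makes at most $q$ local queries. Suppose that, for every $f$ satisfying Assumption 1 with minimizer $0$, and given any explicit $2$-warm distribution, its output is within total variation $0.4$ of $\pi$. Then*
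$$
q+1\ \ge\ c\,\min\Big\{\varepsilon\sqrt{\frac d{\log d}},\ \frac{\sqrt R}{\log R},\ \frac dn\Big\}.
$$

The proof is in Appendix A. Each of the three terms has a consequence.

- With singleton layers and $R=d\log d$, the bound is $\Omega(\varepsilon\sqrt{d/\log d})$. It is still polynomial at $\kappa=1+d^{-0.49}$, although at $\kappa=1$ the target is a product measure.
- For $d\ge R$, sampling the usual class $\frac12I\preceq H\preceq RI$ from a warm start takes $\Omega(\sqrt R/\log R)$ queries, even with derivatives of every order.
- With $b$ equal layers, fixed $\kappa>1$ and $R=d\log d$, the cost is $\tilde\Omega(\min\{b,\sqrt d\})$.

The hard targets start from a Gaussian confined to the negative orthant by $d$ steep walls of thickness about $a$. One wall, with a hidden index, is false. It is present when more than about $k$ other coordinates touch their walls, and withdrawn otherwise. A typical sample touches about $ad$ walls. So for $k\gg ad$ the false wall is almost always withdrawn, and nearly half of the mass lies behind it. Yet a query that tests many walls at once restores it.

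The difficulty is to move a steep wall while keeping the Hessian nearly diagonal. We cut the wall into pieces of geometrically increasing slope. Each piece is controlled by the coordinates lying in the preceding piece, whose curvature absorbs the cross terms. Each piece also widens in proportion to its displacement. The relative off-diagonal error is then $O(1/\sqrt{ka})$. The requirements $k\gg ad$ and $ka\gg1$ balance at $k\approx\sqrt d$, and finding the false wall takes about $d/k$ queries.

The same targets bound the mean squared error, the criterion used by Li et al. (2016).

**Corollary 2.** *Fix $\varepsilon\in(0,1]$, take singleton layers, $\kappa=1+\varepsilon$ and $R=d\log d$, and let $d$ be sufficiently large. Let $\phi(\theta)=\mathbf 1\{\max_j\theta_j>1/2\}$. Any estimator of $\mathbb E_\pi\phi$ that uses a $2$-warm start and at most $c\varepsilon\sqrt{d/\log d}$ local queries has mean squared error at least $1/100$ on some target satisfying Assumption 1.*

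The proof is in Appendix B.

## Preconditioning from Noisy Views

The term $\Gamma$ in (1) is needed because $G$ depends on the state. Our sampler computes its scales only from noisy views of the coordinates being updated. The likelihood of those views is then explicit, however the scales were chosen, and resampling from the resulting posterior preserves $\pi$.

Let $K(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$, and let each $\xi$ below be a fresh draw from $K$. Consider a box $\prod_iJ_i$ with center $z$, and independent uniform points $Y,Y'$ in it. The role of the RMSprop statistic is played by
$$
V_i=|J_i|\;\mathbb E\big[\operatorname{sign}(Y_i-z_i)\,\big(\partial_if(Y)-\partial_if(Y')\big)\big].\tag{2}
$$
Two gradient queries give an unbiased estimate of every $V_i$ at once.

> **Algorithm 1: one update of $\theta$, with tolerance $\gamma\le1/10$**
>
> 1. Choose a layer $S$ with probability proportional to $\sqrt{|S|}$. Freeze the other coordinates and regard $f$ as a function on $\mathbb R^S$.
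> 2. Set $\Lambda=1+\log(2\kappa R)$, $\;h=c_0/(\kappa\sqrt{|S|\Lambda}\,\log(1/\gamma))$ and $T=\lceil\log_2(64R/h)\rceil$, where $c_0$ is a small universal constant.
> 3. For each $i\in S$, set $w_i=1$ and draw the view $z_i=\theta_i+w_i\xi$.
> 4. For $t=0,\dots,T-1$:
>    - Set $B_t=64R\,2^{-t}$ and $\eta_t=B_t/(48T)$. Let $J_i$ be the interval $z_i\pm(4-t/T)w_i$.
>    - Form median-of-means estimates $\hat V_i$ of (2) from $C\kappa^2T^2\log(|S|T4^T/\gamma)$ pairs.
>    - For each $i$ with $\hat V_i>2\eta_t$, halve $w_i$ and draw a new view $z_i=\theta_i+w_i\xi$.
> 5. Let $p_i(s)$ be the product of $K((z'-s)/w')$ over all views $z'$ of coordinate $i$, where $w'$ is the width used for that view. Set $\tilde p_i(s)\propto p_i(s)e^{-s\,\partial_if(z)}$ and $\Delta(y)=f(y)-\nabla f(z)^\top y$.
> 6. Draw $y,y'$ independently from $\bigotimes_i\tilde p_i$. With probability $\min\{1,\frac12e^{\Delta(y')-\Delta(y)}\}$, set $\theta_S=y$ and stop. Otherwise repeat this step, leaving $\theta$ unchanged after $C\log(1/\gamma)$ failures.

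### Finite-time Error Analysis

**Theorem 3.** *Under Assumption 1, iterating Algorithm 1 from an $M$-warm start, with a suitable $\gamma$, gives a sample within total variation $\delta$ of $\pi$ after*
$$
\tilde O\Big(\kappa^6\sum_{\beta=1}^b\sqrt{|S_\beta|}\Big)\ \le\ \tilde O\big(\kappa^6\sqrt{bd}\big)
$$
*exact queries to $f$ and $\nabla f$. Here $\tilde O$ hides a fixed power of $\log(2d\kappa RM/\delta)$.*

The proof is in Appendix C. We have not optimized the power of $\kappa$. For fixed $\kappa>1$ and $R=d\log d$, the two theorems give the following bounds, up to logarithms.

| Layers | Lower bound | Upper bound |
|---|---|---|
| $O(1)$ layers | trivial | $d^{1/2}$ |
| $\sqrt d$ equal layers | $d^{1/2}$ | $d^{3/4}$ |
| no layer structure | $d^{1/2}$ | $d$ |

## Conclusion

For strongly log-concave targets with a warm start, local diagonal conditioning reduces the dependence on the global condition number to polylogarithmic. It does not give the dimension dependence of a well-conditioned problem: about $\sqrt d$ local queries are necessary, even when the diffusion relaxes in constant time.

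We have not determined the optimal exponent, which lies in $[1/2,1]$ without layer structure. The lower bound concerns the first sample and does not rule out cheaper later ones. The upper bound does not cover noisy gradients or non-log-concave posteriors such as those of neural networks.

# Supplementary Material

## A. The proof of Theorem 1

### The hard targets

Set
$$
a=\max\Big\{R^{-1/2},\ \frac1{\varepsilon\sqrt{d\log d}}\Big\}.
$$
If $a>1/4$, the minimum in the theorem is bounded by a constant and there is nothing to prove. Otherwise set
$$
L=\lceil\log_2(1/a)\rceil,\qquad k=\Big\lceil C_1\max\Big\{\frac1{\varepsilon^2a},\ daL\Big\}\Big\rceil,
$$
where $C_1$ is a large universal constant.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Since $\chi\ge0$, Taylor's formula gives $\chi'^2\le2\|\chi''\|_\infty\,\chi$.

For $l=0,\dots,L$, let $g_l=2^l/1000$. Define $W_l$ by $W_l=0$ on $(-\infty,la]$ and
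$$
W_l''(s)=\frac{g_l}{a}\big[\chi(s/a-l)-\chi(s/a-l-1)\big].
$$
Then $W_l$ is convex, $0\le W_l'\le g_l$, and $W_l'=g_l$ on $[(l+2)a,\infty)$. The wall is $W=\sum_lW_l$. For $2\le l\le L$, the brackets belonging to $W_{l-2}$ and $W_{l-1}$ sum to one on $Z_l=((l-1)a,la)$. Therefore
$$
W''\ge \frac{g_l}{4a}\quad\text{on }Z_l.\tag{3}
$$

The reference potential is
$$
f_0(\theta)=\tfrac12|\theta|^2+\sum_jW(\theta_j).
$$
Fix $i\in\{1,\dots,d\}$ and let $S(i)$ be its layer. For $2\le l\le L$ define
$$
N_l(\theta)=\sum_{j\notin S(i)}\chi(\theta_j/a-l+1),\qquad m_l=1-\chi(N_l/k-1),\qquad F_l(s,m)=\int_3^4W_l(s-m^2u)\,du .
$$
Thus $m_l=1$ when $N_l\le k$, and $m_l=0$ when $N_l\ge2k$. Also $F_l(s,0)=W_l(s)$, while $F_l(s,1)=0$ for $s\le3$. Put
$$
f_i(\theta)=\tfrac12|\theta|^2+\sum_{j\ne i}W(\theta_j)+(W_0+W_1)(\theta_i)+\sum_{l=2}^LF_l\big(\theta_i,m_l(\theta)\big).
$$
All these potentials are smooth and minimized at $0$. Write $\pi_i\propto e^{-f_i}$.

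### The targets satisfy Assumption 1

Define a diagonal matrix $\tilde D$ by
$$
\tilde D_j=1+W''(\theta_j)\quad(j\ne i),\qquad \tilde D_i=1+(W_0+W_1)''(\theta_i)+\sum_{l=2}^L\partial_s^2F_l(\theta_i,m_l).
$$

**Lemma 4.** *At every point, $(1-\varepsilon/3)\tilde D\preceq\nabla^2f_i\preceq(1+\varepsilon/3)\tilde D$.*

*Proof.* We have $\partial_s^2F_l\ge0$ and
$$
m^2\,\partial_s^2F_l=W_l'(s-3m^2)-W_l'(s-4m^2)\le g_l .
$$
Differentiating under the integral and using this bound gives, for $0\le m\le1$,
$$
|\partial_mF_l|\le8g_l,\qquad|\partial_m^2F_l|\le72g_l,\qquad(\partial_s\partial_mF_l)^2\le64\,g_l\,\partial_s^2F_l.\tag{4}
$$

Fix $\theta$ and a vector $v$. Let $v^{(l)}$ be the restriction of $v$ to those $j\notin S(i)$ with $\theta_j\in Z_l$. Only these coordinates enter the derivatives of $N_l$. The derivatives of $m_l$ vanish unless $N_l\le2k$. In that case, Cauchy–Schwarz and $\chi'^2\le C\chi$ give
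$$
(v^\top\nabla N_l)^2\le \frac{Ck}{a^2}|v^{(l)}|^2,\qquad|v^\top\nabla^2N_l\,v|\le\frac C{a^2}|v^{(l)}|^2 .
$$
Let $X_l=(v^{(l)})^\top\tilde D\,v^{(l)}$. The chain rule and (3) yield
$$
g_l\Big[(v^\top\nabla m_l)^2+|v^\top\nabla^2m_l\,v|\Big]\le\frac{Cg_l}{ka^2}|v^{(l)}|^2\le\frac{C}{ka}X_l.\tag{5}
$$

Since $m_l$ does not depend on $\theta_i$,
$$
v^\top(\nabla^2f_i-\tilde D)v=\sum_{l=2}^L\Big[2\,\partial_s\partial_mF_l\;v_i\,(v^\top\nabla m_l)+\partial_m^2F_l\,(v^\top\nabla m_l)^2+\partial_mF_l\;v^\top\nabla^2m_l\,v\Big].
$$
Put $X_l'=v_i^2\,\partial_s^2F_l$. By (4) and (5), this is at most
$$
C\sum_l\Big[\sqrt{\frac{X_lX_l'}{ka}}+\frac{X_l}{ka}\Big]
$$
in absolute value. The intervals $Z_l$ are disjoint, so $\sum_l(X_l+X_l')\le v^\top\tilde Dv$. Since $ka\ge C_1/\varepsilon^2$, the lemma follows for large $C_1$. ∎

Every entry of $\tilde D$ lies between $1$ and $1+\sum_lg_l/a\le a^{-2}/2$. Lemma 4 therefore gives $\frac12I\preceq\nabla^2f_i\preceq a^{-2}I\preceq RI$.

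Item 2 of Assumption 1 holds with $D=(1-\varepsilon/3)\tilde D$, because $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. Item 3 holds because $m_l$ involves only coordinates outside $S(i)$. The potential $f_0$ satisfies the assumption with $D=\nabla^2f_0$.

### The mass behind the false wall

Let $E_i$ be the event that at most $k$ coordinates $j\ne i$ are positive. Let $\mathcal N$ be the standard normal law on $\mathbb R$.

**Lemma 5.** *The distribution $\pi_0$ is $2$-warm for every $\pi_i$. For every interval $J\subset(0,3]$,*
$$
\pi_i(\{\theta_i\in J\}\cap E_i)\ge0.98\,\mathcal N(J).
$$

*Proof.* Put $\zeta=\int e^{-s^2/2-W(s)}ds$ and $\zeta_*=\int e^{-s^2/2}ds$. Since $W=0$ on the negative axis, $\zeta\ge\zeta_*/2$. Dropping the nonnegative wall terms of coordinate $i$ gives
$$
\int e^{-f_i}\le\zeta^{d-1}\zeta_*\le2\zeta^d=2\int e^{-f_0}.
$$
Each $W_l$ is nondecreasing, so $f_i\le f_0$. Hence $\pi_0\le2\pi_i$.

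Next,
$$
\pi_0(\theta_j>0)\le\frac{(L+2)a+1/g_L}{\zeta}\le CaL .
$$
For large $C_1$, Markov's inequality gives $\pi_0(E_i)\ge0.99$. On $E_i$ every $N_l$ is at most $k$, so every $m_l$ equals $1$. If also $0<\theta_i\le3$, then all the $F_l$ vanish and $(W_0+W_1)(\theta_i)\le0.009$. The probability in the lemma is thus at least
$$
\frac{0.99\,\zeta^{d-1}\cdot e^{-0.009}\,\zeta_*\,\mathcal N(J)}{\zeta^{d-1}\zeta_*}\ge0.98\,\mathcal N(J).\qquad∎
$$

### Counting queries

Call $i$ *exposed* at $\theta$ if $\#\{j:\theta_j\ge\theta_i\}\le2k+n$. At most $2k+n$ indices are exposed at any point.

If $i$ is not exposed at $\theta$, then $f_i=f_0$ on a neighborhood of $\theta$. To see this, fix $l\ge2$.

- If $\theta_i<la$, then $F_l(\theta_i,m_l)$ and $W_l(\theta_i)$ both vanish near $\theta$.
- If $\theta_i\ge la$, then more than $2k$ coordinates outside $S(i)$ are at least $la$. So $N_l>2k$ near $\theta$, where consequently $m_l=0$ and $F_l=W_l$.

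Run the algorithm on $f_0$ and on $f_i$ with the same randomness and the same warm start $\pi_0$. The two runs coincide unless the run on $f_0$ queries a point at which $i$ is exposed. If $x_i$ is the probability of that event, then
$$
\sum_{i=1}^dx_i\le q(2k+n).\tag{6}
$$

Let $A_i=\{\theta_i>0\}\cap E_i$. Lemma 5 gives $\pi_i(A_i)\ge0.48$, so the output on $f_i$ lies in $A_i$ with probability at least $0.08$. The output on $f_0$ therefore lies in $A_i$ with probability at least $0.08-x_i$. No point lies in more than $k+1$ of the sets $A_i$. Summing over $i$ gives
$$
0.08\,d\le(k+1)+q(2k+n)\le(q+1)(2k+n).
$$
By the definition of $k$,
$$
q+1\ge c\,\min\Big\{\varepsilon^2ad,\ \frac1{aL},\ \frac dn\Big\}.
$$
The first term is at least $\varepsilon\sqrt{d/\log d}$. If $a=R^{-1/2}$, the second is at least $c\sqrt R/\log R$. Otherwise $L\le C\log d$, and the second is at least $c\varepsilon\sqrt{d/\log d}$. ∎

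## B. The proof of Corollary 2

Use the targets of Appendix A, for which now $a=1/(\varepsilon\sqrt{d\log d})$. We have
$$
\mathbb E_{\pi_0}\phi\le d\,e^{-W(1/2)},\qquad W(1/2)\ge g_L\big(\tfrac12-(L+2)a\big),\qquad g_L\ge\frac1{1000a}.
$$
Hence $\mathbb E_{\pi_0}\phi\le0.01$ for large $d$. Lemma 5 with $J=(1/2,3]$ gives $\mathbb E_{\pi_i}\phi\ge0.3$ for every $i$.

If the constant in the query budget is small enough, (6) gives an index $i$ with $x_i\le1/2$. When the runs on $f_0$ and $f_i$ coincide, their squared errors sum to at least $0.29^2/2$. One of the two mean squared errors is therefore at least $0.29^2/8>1/100$. ∎

## C. The proof of Theorem 3

We first prove three lemmas. Write $\operatorname{Var}_S$ for the conditional variance given the coordinates outside $S$.

**Lemma 6.** *Under items 1 and 2 of Assumption 1, for every partition $\mathcal S$ of the coordinates,*
$$
\operatorname{Var}_\pi(g)\le\kappa\sum_{S\in\mathcal S}\mathbb E_\pi\operatorname{Var}_S(g).
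$$

*Proof.* For $u\in C_c^\infty$, let $\mathcal L_Su=\sum_{i\in S}(\partial_i^2u-\partial_if\,\partial_iu)$ and $\mathcal L=\sum_S\mathcal L_S$. Integration by parts gives Bochner's identity
$$
\mathbb E(\mathcal L_Su)^2=\mathbb E\big[\|\nabla^2_{SS}u\|_F^2+\nabla_Su^\top H_{SS}\nabla_Su\big],
$$
and likewise for $\mathcal L$. The block-diagonal part of $H$ is at most $\kappa D\preceq\kappa H$. Hence $\sum_S\mathbb E(\mathcal L_Su)^2\le\kappa\,\mathbb E(\mathcal Lu)^2$.

Each $\mathcal L_Su$ has conditional mean zero given the coordinates outside $S$. By Cauchy–Schwarz,
$$
\big(\mathbb E[g\,\mathcal Lu]\big)^2\le\kappa\,\mathbb E(\mathcal Lu)^2\sum_S\mathbb E\operatorname{Var}_S(g).
$$
The functions $\mathcal Lu$ are dense among the mean-zero functions in $L^2(\pi)$ (Cordero-Erausquin, Fradelizi and Maurey 2004). Let $\mathcal Lu$ tend to $g-\mathbb Eg$. ∎

Now fix a layer $S$ and freeze the other coordinates. On $\mathbb R^S$ we still have $D\preceq H\preceq\kappa D$. Each $D_i$ is now a function of $\theta_i$ alone, with values in $[1/(2\kappa),R]$. For an interval $J$ put
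$$
e_i(J)=|J|\int_JD_i .
$$

**Lemma 7.** *Let $Q=\prod_{i\in S}J_i$ satisfy $e_i(J_i)\le B$ for all $i$, and let $Y$ be uniform on $Q$. Then:*

*(a) $|J_i|^2\operatorname{Var}(\partial_if(Y))\le\kappa^2B^2$ for every $i$.*

*(b) $\sum_i|J_i|^2(\partial_if(y)-\partial_if(y'))^2\le4\kappa^2|S|\Lambda B^2$ for all $y,y'\in Q$.*

*Proof.* (a) For a function $u$ on $J_j$,
$$
\operatorname{Var}u(Y_j)\le\Big(\int_{J_j}|u'|\Big)^2\le e_j(J_j)\,\mathbb E\big[u'(Y_j)^2/D_j(Y_j)\big].
$$
The Efron–Stein inequality and $HD^{-1}H\preceq\kappa^2D$ now give
$$
\operatorname{Var}(\partial_if(Y))\le B\,\mathbb E(HD^{-1}H)_{ii}\le\kappa^2B\,\mathbb ED_i(Y_i)\le\kappa^2B^2/|J_i|^2 .
$$

(b) Fix $y\in Q$, and let $y_t=y+t(Y-y)$. Changing variables in each coordinate,
$$
\int_0^1(Y-y)^\top D(y_t)(Y-y)\,dt\le|S|B .
$$
Let $\bar D_i$ be the average of $D_i$ on $J_i$. The $i$th coordinate of $y_t$ is uniform on a subinterval of $J_i$ of length $t|J_i|$. Therefore
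$$
\mathbb E\int_0^1D_i(y_t)\,dt\le\int_0^1\min\{R,\bar D_i/t\}\,dt\le\Lambda\bar D_i\le\Lambda B/|J_i|^2 .
$$
Take any $v$ with $\sum_iv_i^2/|J_i|^2=1$. By Cauchy–Schwarz,
$$
v^\top\big(\mathbb E\nabla f(Y)-\nabla f(y)\big)=\mathbb E\int_0^1v^\top H(y_t)(Y-y)\,dt\le\kappa\sqrt{\Lambda B\cdot|S|B}.
$$
Apply this at $y$ and at $y'$, and use the triangle inequality. ∎

Put $h_1=h/(24\kappa T)$ and define a local radius, of Fefferman–Phong type, by
$$
\rho_i(s)=\sup\{r\le1:\ e_i([s-r,s+r])\le h_1\}.
$$
Since $\sqrt{h_1/(4R)}\le\rho_i\le1$, it ranges over at most $CT$ dyadic scales.

**Lemma 8.** *Let $p=e^{-\psi}$ be a probability density on $\mathbb R$ with $\psi''\ge\max\{D_i,\frac12\}$. Then*
$$
\operatorname{Var}_p(u)\le\frac{CT}{h_1}\int\rho_i^2\,u'^2\,p .
$$

*Proof.* Write $\rho=\rho_i$ and $\tau(s)=\int_s^\infty p$, and let $s_0$ be the median. By Muckenhoupt (1972), the inequality holds with constant $4\max\{M_+,M_-\}$, where
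$$
M_+=\sup_{s>s_0}\ \tau(s)\int_{s_0}^s\frac{1}{\rho^2p}
$$
and $M_-$ is its mirror image. By symmetry it suffices to bound $M_+$.

Let $\ell(s)=\min\{\tau(s),1-\tau(s)\}/p(s)$. Convexity of $\psi$ gives $|\psi'|\le1/\ell$, and hence $|\ell'|\le2$ away from the median. Fix $s$ and abbreviate $\ell=\ell(s)$. On $[s-\ell/4,s+\ell/4]$ we then have $|\psi'|\le2/\ell$, so
$$
\int_{s-\ell/4}^{s+\ell/4}\psi''\le4/\ell.\tag{7}
$$
Since $\psi''\ge1/2$, this implies $\ell\le4$.

We claim that
$$
\int_s^{s+\ell/8}\rho^{-2}\le\frac{CT}{h_1\ell}.\tag{8}
$$
Points with $\rho\ge\ell/8$ contribute at most $8/\ell$. At any other point $x$ we have $\rho(x)<1$, so $2\rho\int_{x-\rho}^{x+\rho}D_i=h_1$. If $r/2<\rho(x)\le r$ with $r=2^{-j}\ell/8$, it follows that
$$
\rho(x)^{-2}\le\frac4{h_1r}\int_{x-r}^{x+r}\psi''.
$$
By Fubini and (7), each such scale contributes at most $32/(h_1\ell)$. This proves (8).

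Set $s_{j+1}=s_j+\ell(s_j)/8$. On $[s_j,s_{j+1}]$, the density $p$ varies by a factor of at most $e^{1/4}$. Therefore
$$
\tau(s_{j+1})\le\big(1-e^{-1/4}/8\big)\tau(s_j),\qquad\int_{s_j}^{s_{j+1}}\frac1{\rho^2p}\le\frac{CT}{h_1\tau(s_j)} .
$$
Summing this geometric series over $s_j\le s$ gives $M_+\le CT/h_1$. ∎

### The refinement finds the local scales

Integration by parts in (2) gives
$$
V_i=\int_{J_i}\operatorname{dist}(s,\partial J_i)\;\mathbb E[H_{ii}(Y)\mid Y_i=s]\,ds .
$$
Let $J_i'$ be $J_i$ with a length $w_i/T$ removed from each end. Since $|J_i|\le8w_i$,
$$
\frac{e_i(J_i')}{8T}\le V_i\le\frac\kappa2\,e_i(J_i).\tag{9}
$$

We show by induction that, with high probability, $e_i(J_i)\le B_t$ for all $i$ in round $t$. This holds at $t=0$, because $|J_i|=8$ and $D_i\le R$.

Suppose it holds in round $t$. By Lemma 7(a), each sample of (2) has second moment at most $2\kappa^2B_t^2$. Thus $|\hat V_i-V_i|\le\eta_t$ for all $i$, except with probability $\gamma4^{-T}/T$. On this event there are two cases.

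- If $w_i$ is kept, the next interval is $J_i'$. Here $V_i\le3\eta_t$, so (9) gives $e_i(J_i')\le B_t/2$.
- If $w_i$ is halved, the center moves by at most $3/2$ times the old $w_i$. Since $4-t/T\ge3$, the next interval lies inside $J_i$ and has at most half its length. Its value of $e_i$ is therefore at most $B_t/2$.

Hence, with probability at least $1-\gamma4^{-T}$, the final intervals $J_i=z_i\pm3w_i$ satisfy
$$
e_i(J_i)\le B_T\le h\quad\text{for all }i.\tag{10}
$$

On the same event, a halving requires $V_i>\eta_t$. Since $B_t>h$ for $t<T$, (9) then gives $e_i(J_i)>h_1$. As $J_i\subset\theta_i\pm5w_i$, this forces $5w_i\ge\rho_i(\theta_i)$ just before the halving. The final width is thus at least $\rho_i(\theta_i)/10$. Off the event it is still at least $2^{-T}$. Consequently, for every $\theta$,
$$
\mathbb E[w_i^{-2}\mid\theta]\le C\rho_i(\theta_i)^{-2}.\tag{11}
$$

### The ideal update has a spectral gap

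Let $\mathcal T$ consist of all the views and the random seeds for the probes. Every decision in step 4 is a function of earlier entries of $\mathcal T$. So the likelihood of $\mathcal T$, as a function of $\theta_S$, is proportional to $\prod_ip_i(\theta_i)$.

Let $P_S$ be the kernel that generates $\mathcal T$ and then draws $\theta_S$ exactly from the density proportional to $e^{-f}\prod_ip_i$. This is a two-block Gibbs sampler. It is reversible for $\pi$, with spectrum in $[0,1]$.

Work under the conditional law of $\theta_S$. For bounded $g$, put
$$
\mathcal E_S(g)=\langle g,(I-P_S)g\rangle,\qquad\bar g=\mathbb E[g\mid\mathcal T],\qquad u=P_Sg=\mathbb E[\bar g\mid\theta].
$$
The kernel $K$ is $C^1$ and has Fisher information $10$. The score of $\mathcal T$ is a sum of martingale differences, one for each view. Its covariance is therefore diagonal. Since the widths of successive views of a coordinate halve, its entries satisfy
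$$
\mathcal I_i(\theta)\le\tfrac{40}3\,\mathbb E[w_i^{-2}\mid\theta].
$$
The Cramér–Rao inequality states that $\sum_i(\partial_iu)^2/\mathcal I_i\le\operatorname{Var}(\bar g\mid\theta)$. Combining it with (11),
$$
c\sum_{i\in S}\mathbb E\big[\rho_i^2(\partial_iu)^2\big]\le\mathbb E\operatorname{Var}(\bar g\mid\theta)=\langle g,(P_S-P_S^2)g\rangle\le\mathcal E_S(g).
$$

Apply Lemma 6 on $\mathbb R^S$ with singleton blocks, and then Lemma 8 on each coordinate line. This gives $\operatorname{Var}_S(u)\le C\kappa(T/h_1)\,\mathcal E_S(g)$. Also $\|g-u\|^2\le\mathcal E_S(g)$. Therefore
$$
\operatorname{Var}_S(g)\le\frac{C\kappa T}{h_1}\,\mathcal E_S(g)\le C\kappa^3T^2\sqrt{|S|\Lambda}\,\log(1/\gamma)\;\mathcal E_S(g).
$$

Average over the frozen coordinates and apply Lemma 6 to the partition into layers. Put $\sigma=\sum_\beta\sqrt{|S_\beta|}$. The mixture $P=\sum_\beta(\sqrt{|S_\beta|}/\sigma)P_{S_\beta}$ then has inverse spectral gap at most
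$$
C\kappa^4\sigma\,T_*^2\sqrt\Lambda\,\log(1/\gamma),\tag{12}
$$
where $T_*$ is the largest value of $T$ over the layers.

### The rejection step implements the ideal update

The exact conditional density is proportional to $e^{-\Delta}\prod_i\tilde p_i$, and it is supported in the final box. Assume (10), and rescale each $J_i$ to unit length. By Lemma 7(b), $\Delta$ is Lipschitz on the box with constant
$$
\lambda=2\kappa h\sqrt{|S|\Lambda}=2c_0/\log(1/\gamma).
$$

Each $\tilde p_i$ is log-concave on an interval of length at most one, so its Poincaré constant is at most one (Payne and Weinberger 1960). The same holds for products of these measures. Under such a measure, a $\lambda$-Lipschitz function exceeds its mean by $x$ with probability at most $Ce^{-cx/\lambda}$ (Gromov and Milman 1983). Apply this to the centered variable $U=\Delta(y')-\Delta(y)$. For small $c_0$ it gives
$$
\mathbb E\big(\tfrac12e^U-1\big)_+\le Ce^{-c/\lambda}\le\gamma.
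$$

Weighting $y$ by $\frac12e^U$ produces a multiple of the exact conditional law, of total mass $\frac12\mathbb Ee^U\ge\frac12$. Truncating the weight at $1$ removes mass at most $\gamma$. So each trial succeeds with probability at least $0.4$, and the accepted point is within total variation $2\gamma$ of the exact law. Including the failure of (10) and the cap on trials, Algorithm 1 is within $C\gamma$ of $P$ from every starting point.

Finally, the $M$-warm start has $\chi^2$-divergence at most $M$ from $\pi$. By (12), the ideal chain is within $\delta/2$ of $\pi$ after $N=\tilde O(\kappa^4\sigma)$ steps. Choosing $\gamma=(\delta/(2d\kappa RM))^{C}$ with $C$ large makes the accumulated error $O(N\gamma)$ at most $\delta/2$. Each step uses $\tilde O(\kappa^2)$ queries, and $\sigma\le\sqrt{bd}$ by Cauchy–Schwarz. ∎
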